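\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\med}{\mathsf{med}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Byzantine-Robust Distributed Learning in One Round:\\ A Sharp Reduction to Gaussian Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine-robust learning algorithms are measured against a lower bound that comes from one special problem, estimating the mean of a Gaussian. We show that smooth learning problems with a strongly convex population loss reduce to this special problem, with one communication round and almost no loss of data. A worker with $n$ samples from an unknown light-tailed distribution can compute, in polynomial time, a vector in $\R^d$ that is nearly Gaussian, is centered at the \emph{population risk minimizer}, and has a prescribed covariance. For losses with smoothness of order $p$ and $d\gtrsim\log n$, the total variation error is $O(\sqrt n\,(d/n)^{p/2})$, and this is optimal. For quadratic losses and for logistic regression, the error is at most $\delta$ once $n\ge d\,\mathrm{polylog}(n/\delta)$. No model needs to be correctly specified. As a consequence, we determine the minimax rate of one-round learning with $m$ workers, of which an $\alpha$ fraction are Byzantine. For $\log(nm)\lesssim d\le n/\mathrm{polylog}(nm)$, it is $\alpha/\sqrt n+\sqrt{d/(nm)}+(d/n)^{p/2}$, up to constant factors. The last term is absent for quadratic and logistic losses.
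\end{abstract}

\section{Introduction}

A distributed learning system has to cope with workers that fail, hold corrupted data, or lie. The standard model for such behavior is Byzantine failure (Lamport et al., 1982), in which a faulty worker may know everything about the system and send anything. Yin, Chen, Ramchandran and Bartlett (2018) asked how accurately one can learn in this model, and how little communication is needed. In their setting, each of $m$ workers holds $n$ independent samples, an $\alpha$ fraction of the workers are Byzantine, and a master wants the minimizer $w^*\in\R^d$ of the population loss. They showed that an error of order
\begin{equation}\label{eq:target}
\frac{\alpha}{\sqrt n}+\sqrt{\frac{d}{nm}}
\end{equation}
is unavoidable, and set the goal of attaining the optimal rate with messages of size $O(d)$ in as few rounds as possible.

The bound \eqref{eq:target} is proved for Gaussian mean estimation, which is special in two ways. One round suffices, because the local average is a sufficient statistic. The master also knows the exact shape of the distribution of an honest message, and the sharpest efficient robust estimators depend on this knowledge.

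A general learning problem appears to have neither property. The local empirical risk minimizer (ERM) is biased and skewed, and its covariance is unknown. These defects are shared by all workers, so adding workers does not remove them. Accordingly, the one-round guarantee of Yin et al.\ covers only quadratic losses. It also has an extra $1/n$ term from a Berry--Esseen bound, so it matches \eqref{eq:target} only when $n\gtrsim m$, and only up to factors that depend on $d$.

A worker is not obliged to send its ERM, however. We ask whether it can send a message with the following two properties:
\begin{itemize}
\item \textbf{Gaussian law:} the whole vector is close in total variation to a Gaussian with mean $w^*$ and a covariance fixed in advance.
\item \textbf{Statistical efficiency:} this covariance can be taken within a factor $1+\epsilon$ of any known bound on the asymptotic covariance of the ERM.
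\end{itemize}
If so, the master faces Gaussian mean estimation itself, and every method for that problem becomes a one-round learning algorithm. We determine when such a message exists.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Smooth losses.} For smoothness of order $p\ge2$, we construct such a message in polynomial time, with total variation error $O\big(\sqrt n\,((d+\log n)/n)^{p/2}\big)$ (Theorem~\ref{thm:smooth}). A matching lower bound (Theorem~\ref{thm:lower}) shows that the error can tend to zero if and only if $d=o(n^{1-1/p})$.
\item \textbf{Quadratic and generalized linear losses.} For quadratic losses, and for analytic generalized linear losses such as the logistic loss, $n\ge d\,\mathrm{polylog}(n/\delta)$ samples give error $\delta$ (Theorem~\ref{thm:glm}).
\item \textbf{One-round learning.} The minimax rate of one-round Byzantine-robust learning is \eqref{eq:target} plus $(d/n)^{p/2}$ (Theorems~\ref{thm:oneround} and~\ref{thm:lower}). For quadratic and logistic losses, one round attains \eqref{eq:target} itself as soon as $n\ge d\,\mathrm{polylog}(nm)$.
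\end{itemize}

The main difficulty is that $w^*$ is a nonlinear function of the data distribution. Higher-order corrections remove the bias of an estimator, but they bring noise whose law depends on the unknown distribution. This noise may be negligible in every fixed direction and still be visible in total variation, which accumulates over all $d$ directions. We cancel its effect without estimating its law. The key result (Lemma~\ref{lem:contract}) says that if a tensor and a vector can each be observed in spherical Gaussian noise of known variance, then so can their contraction.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|X\|_{L^q}=(\EE|X|^q)^{1/q}$. A tensor $T$ of order $k$ is a $k$-linear form on $\R^d$, and $\|T\|$ is the supremum of $|T[u_1,\dots,u_k]|$ over unit vectors. Filling all slots of $T$ but one gives a vector. The standard Gaussian distribution function is $\Phi$. Two laws are \emph{$\delta$-close} if their total variation distance $\TV$ is at most $\delta$.

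\section{Related Work}

Byzantine-robust learning was studied by Blanchard et al.\ (2017) and Chen et al.\ (2017). Yin et al.\ (2018) obtained the $\alpha/\sqrt n$ dependence, using the normal approximation approach of Minsker and Strawn (2017). Zhu et al.\ (2023) improved the dependence on $d$ with high-dimensional robust aggregation. Under a covariance bound, their Byzantine term is $\sqrt{\alpha/n}$. Their algorithms take many rounds, as do the accelerated methods of Gaucher et al.\ (2026). For Gaussian data with known covariance, polynomial-time estimators with error linear in the contamination level are due to Diakonikolas et al.\ (2018, 2023). Our reduction makes these estimators available for general losses.

Without Byzantine workers, one-round averaging was analyzed by Zhang et al.\ (2013), who also gave a bias correction, and by Rosenblatt and Nadler (2016). Salehkaleybar et al.\ (2021) proved communication lower bounds for one-round learning.

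Higher-order bias correction is a classical tool for estimating smooth functionals (Nemirovski, 2000; Robins et al., 2008). The threshold $d\approx n^{1-1/p}$ is known for efficient estimation of one real-valued functional of a Gaussian mean (Koltchinskii and Zhilova, 2021). Chang et al.\ (2023) and Lin et al.\ (2024) proved normal approximations for one-dimensional functionals of debiased regression and $Z$-estimators, for $d$ up to about $n^{2/3}$. Our results concern the joint law of all $d$ coordinates.

Transformations between statistical models go back to Le Cam (1964). Gaussian approximations of density and multinomial models were obtained by Nussbaum (1996) and Carter (2002). The closest work is that of Lou et al.\ (2024, 2025). They efficiently transform specified location families into Gaussian ones, and a scalar Gaussian observation of $\theta$ into a Gaussian observation of a prescribed nonlinear function of $\theta$. Their output variance grows polylogarithmically with the inverse error. In our problem the noise law and the nonlinear map are both unknown, the map couples all coordinates, and the variance grows by a factor $1+\epsilon$.

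Our proofs borrow several devices. The treatment of a mean combines the Poisson estimator (Beskos et al., 2006) with the random clock of a Skorokhod embedding. For generalized linear losses we use Gaussian cloning (Brennan et al., 2018), whitening by added noise (see Li and Fithian, 2021), and corrected scores (Stefanski, 1989). The lower bound combines Nemirovski's bump construction with a hide-and-seek problem in the style of Shamir (2014).

\section{Problem Setup}

Data points $z$ are drawn from an unknown distribution $\D$. The loss $f(w;z)$ is known, and the population loss is $F(w)=\EE f(w;z)$ for $w\in\W\subset\R^d$. Each of $m$ workers holds $n$ independent data points. A fixed unknown set of at most $\alpha m$ workers is Byzantine, and the others are \emph{normal}. Byzantine workers may collude. They know $\D$, all the data, and the random choices of the normal workers. In a \emph{one-round protocol}, each worker sends one message to the master, which holds no data and outputs an estimate $\widehat w$.

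Fix an integer $p\ge2$ and a constant $M\ge2$, both known to the workers.

\begin{asm}[Population loss]\label{asm:convex}
The set $\W$ is convex and compact, with diameter at most $M$. We have $\nabla^2F\succeq I/M$ on $\W$, and $\nabla F(w^*)=0$ for some $w^*\in\W$.
\end{asm}

\begin{asm}[Smoothness of order $p$]\label{asm:smooth}
On a neighborhood of $\W$, $f(\cdot;z)$ is $C^p$, $F$ is $C^{p+1}$, and $\nabla^kF=\EE\nabla^kf$ for $k\le p$. For all $w\in\W$, $1\le k\le p$, $q\ge1$ and unit vectors $u_1,\dots,u_k$,
\[
\big\|\nabla^kf(w;z)[u_1,\dots,u_k]\big\|_{L^q}\le Mq^{\max\{1,k/2\}},\qquad \|\nabla^{p+1}F(w)\|\le M .
\]
\end{asm}

Thus gradients and Hessians are sub-exponential in each direction, and higher derivatives may have heavier tails. The individual losses need not be convex.

\begin{asm}[Covariance bound]\label{asm:cov}
Let $H=\nabla^2F(w^*)$ and $\Sigma=\EE[\nabla f(w^*;z)\nabla f(w^*;z)^\top]$. The workers know a matrix $\Gamma\succeq I/M$ such that $H^{-1}\Sigma H^{-1}\preceq\Gamma$.
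\end{asm}

The matrix $H^{-1}\Sigma H^{-1}/n$ is the classical asymptotic covariance of the local ERM. The choice $\Gamma=4M^4I$ is always valid. Running times are measured in real arithmetic, with access to standard random variables, derivatives of $f$, and projection onto $\W$.

\section{Gaussian Messages}

The worker first uses a small part of its data to compute a rough estimate $w_0$ and the inverse $P$ of an empirical Hessian at $w_0$. Define the unknown population quantities
\begin{equation}\label{eq:tensors}
b=-P\nabla F(w_0),\qquad E=I-P\nabla^2F(w_0),\qquad S_k=-\tfrac1{k!}P\,\nabla^{k+1}F(w_0),
\end{equation}
where $P$ acts on the first slot. By Taylor's theorem, $w^*-w_0$ is close to a fixed point of
\begin{equation}\label{eq:psi}
\Psi(h)=b+Eh+\sum_{k=2}^{t}S_k[\,\cdot\,,h,\dots,h].
\end{equation}
Set $h_0=0$ and $h_{j+1}=\Psi(h_j)$. The worker cannot compute these iterates, but it can draw Gaussian vectors centered at them. This gives Algorithm~\ref{alg:message}, whose subroutines are specified in Appendices~\ref{app:smooth} and~\ref{app:glm}.

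\begin{algorithm}[h]
\caption{Gaussian Message (on one worker)}\label{alg:message}
\begin{enumerate}
\item Split the data into three small parts and one large part.
\item Compute $w_0$ and $P$ from the first two parts.
\item From the third part, draw a Gaussian vector $y_1$ with mean $h_t-b$ and a known covariance much smaller than $\Gamma/n$.
\item From the large part, draw a Gaussian vector $y_2$ with mean $b$ and a known covariance slightly larger than $\Gamma/n$.
\item Output $Y=w_0+y_1+y_2+y_3$, where the independent centered Gaussian $y_3$ brings the total covariance to $(1+\epsilon)\Gamma/n$.
\end{enumerate}
\end{algorithm}

To see the idea behind Step 3, suppose that we can observe an unknown vector $\theta$ in Gaussian noise, and can multiply by an unknown matrix $A$ and by $A^\top$, again in Gaussian noise. Multiplying the observation of $\theta$ by $A$ gives a Gaussian with mean $A\theta$, but its covariance contains the unknown matrix $K=AA^\top$. For a fresh standard Gaussian $g$, the vector $g-AA^\top g$ has covariance $I-2K+K^2$, so adding a multiple of it cancels $K$. The new multiplications create higher powers of $K$, and the identity \eqref{eq:telescope} cancels these up to an exponentially small remainder.

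\subsection{Guarantees for Smooth Losses}

\begin{theorem}\label{thm:smooth}
For every $\epsilon\in(0,1]$ there is a constant $C_0=C_0(p,M,\epsilon)$ with the following property. Suppose that Assumptions~\ref{asm:convex}--\ref{asm:cov} hold. Let $\delta\in(0,\frac12]$ and $L=\lceil\log(n/\delta)\rceil$, and assume that
\begin{equation}\label{eq:n}
n\ge C_0\,d\,L^{C_0}.
\end{equation}
Then Algorithm~\ref{alg:message} with $t=p-1$ runs in polynomial time, and its output is $\delta$-close to $w^*+\xi+g$. Here $g\sim\N(0,(1+\epsilon)\Gamma/n)$, and $\xi$ is independent of $g$ and satisfies
\[
\|\xi\|\le C_0\Big(\frac{d+L}{n}\Big)^{p/2}.
\]
In particular, with $\delta=n^{-p}$ and a constant $C=C(p,M,\epsilon)$,
\begin{equation}\label{eq:tv}
\TV\Big(Y,\ \N\big(w^*,\tfrac{1+\epsilon}{n}\Gamma\big)\Big)\le C\sqrt n\,\Big(\frac{d+\log n}{n}\Big)^{p/2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. For large $C$, the bound \eqref{eq:tv} is trivial when \eqref{eq:n} fails. The target law depends on $\D$ only through $w^*$, so the bias, the skewness and the unknown covariance have all been removed.

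\subsection{Guarantees for Quadratic and Generalized Linear Losses}

For the most common losses, the remainder $\xi$ can be eliminated.

\begin{asm}[Structure of the loss]\label{asm:glm}
One of the following holds.
\begin{enumerate}
\item[(a)] Each $f(\cdot;z)$ is a quadratic polynomial.
\item[(b)] We have $z=(x,y)$ and $f(w;z)=\ell(\ip xw;y)$. For all unit vectors $u$ and $q\ge1$, $\|\ip ux\|_{L^q}\le M\sqrt q$. For all $k\ge2$, $|\ell^{(k+1)}(\cdot\,;y)|\le M^kk!$.
\end{enumerate}
\end{asm}

As an example, take logistic regression, $\ell(s;y)=\log(1+e^s)-ys$ with $y\in\{0,1\}$. Let $x$ be sub-Gaussian with $\EE xx^\top\succeq cI$, and suppose that the unconstrained minimizer of $F$ lies in a ball $\W$ of constant radius. The law of $y$ given $x$ is otherwise arbitrary. The sigmoid is bounded by $1$ on the strip $|\mathrm{Im}\,s|\le\pi/2$, so Cauchy's estimate gives (b). H\"older's inequality then gives Assumption~\ref{asm:smooth}. Restricting $\EE[\ell''(\ip xw)\ip ux^2]$ to the event that $|\ip xw|$ is below a large constant gives Assumption~\ref{asm:convex}. None of the constants depends on $d$.

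\begin{theorem}\label{thm:glm}
For every $\epsilon\in(0,1]$ there is a constant $C_0=C_0(M,\epsilon)$ with the following property. Suppose that Assumptions~\ref{asm:convex}--\ref{asm:glm} hold with $p=2$. Let $\delta$ and $L$ be as in Theorem~\ref{thm:smooth}, and assume \eqref{eq:n}. Then Algorithm~\ref{alg:message} with $t=L$ runs in polynomial time, and
\[
\TV\Big(Y,\ \N\big(w^*,\tfrac{1+\epsilon}{n}\Gamma\big)\Big)\le\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:glm}. Up to logarithmic factors, \eqref{eq:n} asks only for as many samples as there are parameters.

\section{Robust One-round Algorithm}\label{sec:oneround}

In this section $\Gamma=\sigma^2I$. Algorithm~\ref{alg:oneround} combines Gaussian messages with two standard median rules.

\begin{algorithm}[h]
\caption{One-round Learning from Gaussian Messages}\label{alg:oneround}
\begin{enumerate}
\item \emph{Normal worker $i$:} run Algorithm~\ref{alg:message} with error parameter $\delta/(2m)$ and send its output $Y_i$.
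\item \emph{Master:} output a minimizer $\widehat w$ of $\max_{u\in\U}\big|\ip uw-\med\{\ip u{Y_i}:i\le m\}\big|$.

Option I: $\U$ is the standard basis, which gives the coordinate-wise median.

Option II: $\U$ is a $\frac12$-net of the unit sphere with $|\U|\le5^d$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:oneround}
Suppose that Assumptions~\ref{asm:convex}--\ref{asm:cov} hold and that $\alpha\le\frac12-\epsilon$. Let $\delta\in(0,\frac12]$ and $L=\lceil\log(2nm/\delta)\rceil$, and assume \eqref{eq:n}. Put $\Delta=C_0((d+L)/n)^{p/2}$, or $\Delta=0$ in the setting of Theorem~\ref{thm:glm}. With probability at least $1-\delta$,
\begin{align*}
\|\widehat w-w^*\|_\infty&\le C_\epsilon\,\sigma\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac{\log(d/\delta)}{nm}}\Big)+\Delta &&\text{under Option I},\\
\|\widehat w-w^*\|&\le C_\epsilon\,\sigma\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac{d+\log(1/\delta)}{nm}}\Big)+4\Delta &&\text{under Option II},
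\end{align*}
where $C_\epsilon$ depends only on $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:oneround}. For constant $\sigma$, the messages can be rounded to $O(dL)$ bits without changing the order of these bounds. The normal workers may even have different distributions, provided that each satisfies the assumptions with the same $w^*$.

Option II takes exponential time, but any other Gaussian estimator may replace it. In the \emph{Gaussian model}, the normal messages are independent $\N(w^*,s^2I)$ vectors with $s^2=(1+\epsilon)\sigma^2/n$, and an adversary chooses the other messages after seeing them.

\begin{cor}\label{cor:transfer}
Let $\delta_0$ be the total variation error of one message, as bounded in \eqref{eq:tv} or Theorem~\ref{thm:glm}. Suppose that a rule for the master meets some guarantee in the Gaussian model with probability at least $1-\delta_1$, against every adversary. Then it meets the same guarantee in the learning problem with probability at least $1-\delta_1-m\delta_0$.
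\end{cor}

For example, let $\alpha$ be below a small universal constant and let $m\ge\mathrm{poly}(d,1/\alpha)$. Diakonikolas et al.\ (2018, Theorem~1) give a polynomial-time rule whose error in the Gaussian model is $O(s\alpha)$ with high probability. In this regime, logistic regression can therefore be learned to the optimal error $O(\sigma\alpha/\sqrt n)$ in one round and in polynomial time, with $n\ge d\,\mathrm{polylog}(nm)$. The corollary also applies to list-decoding rules for $\alpha\ge\frac12$.

\subsection{Comparisons}

Table~\ref{tab:compare} compares our guarantees with the one-round guarantee of Yin et al.\ (2018). Their $1/n$ term is a real feature of the median of local ERMs: the average of $n$ standard exponential variables has mean $1$ and median about $1-\frac1{3n}$. On the other hand, their algorithm is simpler, needs fewer moments, and uses no knowledge of problem constants.

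\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Median of local ERMs & \multicolumn{2}{c|}{Algorithm~\ref{alg:oneround}, Option II}\\ \hline
Losses & quadratic & smooth of order $p$ & Assumption~\ref{asm:glm}\\ \hline
Byzantine term & $\alpha\sqrt{d/n}$ & $\alpha/\sqrt n$ & $\alpha/\sqrt n$\\ \hline
Extra term & $\mathrm{poly}(d)/n$ & $((d+L)/n)^{p/2}$ & none\\ \hline
Tails & third moments & light & light\\ \hline
$M$ and $\Gamma$ known? & no & yes & yes\\ \hline
\end{tabular}
\caption{One-round guarantees in Euclidean norm when $H^{-1}\Sigma H^{-1}\asymp I$.}\label{tab:compare}
\end{table}

\section{Lower Bound}

The term $(d/n)^{p/2}$ cannot be avoided, either in a Gaussian message or by any other one-round protocol.

\begin{theorem}\label{thm:lower}
For every $p\ge2$ there is $c>0$ such that the following holds for all $2\le d\le n$. There are a loss and a family of distributions, satisfying Assumptions~\ref{asm:convex}--\ref{asm:cov} with $M=4$ and $\Gamma=2I$, with these two properties.
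\begin{enumerate}
\item[(a)] For every $\sigma>0$ and every randomized function $Y$ of $n$ samples, some distribution in the family has
\[
\TV\big(Y,\ \N(w^*,\sigma^2I/n)\big)\ge c\min\Big\{1,\ \frac{\sqrt n}{\sigma}\Big(\frac dn\Big)^{p/2}\Big\}-e^{-d/3}.
\]
\item[(b)] Let $\alpha\le\frac12$. Consider any one-round protocol with $B$-bit messages, where $B\ge1$ and $4m\sqrt B\le e^{d/3}$. Shared randomness is allowed. For some distribution in the family and some Byzantine strategy, with probability at least $\frac14$,
\[
\|\widehat w-w^*\|\ge c\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac d{nm}}+\Big(\frac dn\Big)^{p/2}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches \eqref{eq:tv} for $d\ge C\log n$. Part (b) matches Theorem~\ref{thm:oneround} up to constant factors when
\[
C\log(nm)\le d\le\frac{n}{C\log^C(nm)},\qquad Cd\log(nm)\le B\le e^{d/3}.
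\]
In this range, even exponentially long messages do not improve on one Gaussian vector per worker.

\section{Conclusions}

A worker can turn its data into a Gaussian observation of the population risk minimizer, and we have found the optimal accuracy of this transformation for every order of smoothness. This reduces one-round Byzantine-robust learning to Gaussian mean estimation and determines its minimax rate. The results are theoretical, and we have not optimized the powers of the logarithms. We do not know whether Theorem~\ref{thm:glm} extends to all analytic losses, or how far the tail assumptions can be weakened.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item A.~Beskos, O.~Papaspiliopoulos, G.~Roberts and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 2006.
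\item P.~Blanchard, E.~M.~El Mhamdi, R.~Guerraoui and J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NeurIPS}, 2017.
\item A.~Borodin and P.~Salminen. \emph{Handbook of Brownian Motion}. Birkh\"auser, 2002.
\item M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\item A.~Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.}, 2002.
\item W.~Chang, A.~Kuchibhotla and A.~Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint, 2023.
\item Y.~Chen, L.~Su and J.~Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. \emph{POMACS}, 2017.
\item I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. \emph{SODA}, 2018. arXiv:1704.03866.
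\item I.~Diakonikolas, D.~Kane, A.~Pensia and T.~Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547, 2023.
\item R.~Gaucher, A.~Dieuleveut and H.~Hendrikx. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329, 2026.
\item V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2021.
\item L.~Lamport, R.~Shostak and M.~Pease. The Byzantine generals problem. \emph{ACM TOPLAS}, 1982.
\item L.~Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 1964.
\item X.~Li and W.~Fithian. Whiteout: when do fixed-X knockoffs fail? Preprint, 2021.
\item L.~Lin, F.~Su, W.~Mou, P.~Ding and M.~Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint, 2024.
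\item M.~Lou, G.~Bresler and A.~Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
\item M.~Lou, G.~Bresler and A.~Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.
\item S.~Minsker and N.~Strawn. Distributed statistical estimation and rates of convergence in normal approximation. Preprint, 2017.
\item A.~Nemirovski. \emph{Topics in Non-parametric Statistics}. Saint-Flour lecture notes, Springer, 2000.
\item M.~Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.}, 1996.
\item J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2008.
\item J.~Rosenblatt and B.~Nadler. On the optimality of averaging in distributed statistical learning. \emph{Information and Inference}, 2016.
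\item S.~Salehkaleybar, A.~Sharifnassab and S.~J.~Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. \emph{JMLR}, 2021.
\item O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\item L.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 1989.
\item D.~Yin, Y.~Chen, K.~Ramchandran and P.~Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. \emph{ICML}, 2018. arXiv:1803.01498.
\item Y.~Zhang, J.~Duchi and M.~Wainwright. Communication-efficient algorithms for statistical optimization. \emph{JMLR}, 2013.
\item B.~Zhu, L.~Wang, Q.~Pang, S.~Wang, J.~Jiao, D.~Song and M.~Jordan. Byzantine-robust federated learning with optimal statistical rates. \emph{AISTATS}, 2023.
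\end{list}}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Put $\bar d=d+L$ and $\eta=\sqrt{\bar d/n}$. The letter $C$ denotes constants that depend only on $p,M,\epsilon$. We choose $C_0$ last, so that by \eqref{eq:n} each quantity of the form $CL^C\eta$ is as small a constant as we need. Note that $L\ge2$ and $d\le n\le e^L$. If a step of the algorithm is undefined, it returns an arbitrary vector. This happens only on the failure events counted below.

We start with the linear case.

\begin{lemma}[Means]\label{lem:mean}
Let $\epsilon\in(0,1]$ and $R\ge1$. Let $x$ be a random vector with $\|\ip ux\|_{L^2}\le1$ and $\|\ip ux\|_{L^{4L}}\le R$ for all unit vectors $u$. Suppose that $C_\epsilon R^2dL\le N\le n$. A polynomial-time procedure, which does not depend on the law of $x$, maps $N$ independent copies of $x$ to a vector that is $e^{-L}$-close to $\N(\EE x,(1+9\epsilon)I/N)$.
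\end{lemma}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

To treat nonlinear expressions, we divide part of the data into blocks and use each block at most once.

\begin{definition}[Gaussian oracle]
Let $T$ be a tensor with $\|T\|\le a$. An \emph{oracle for $T$ with scale $a$ and cost $Q\ge1$} accepts any choice of a free slot, and unit vectors for the other slots. Let $v\in\R^d$ be the resulting value of $T$. Each call uses at most $Q$ fresh blocks. Conditionally on the past, its output is $Qe^{-L}$-close to $\N(v,a^2I/\bar d)$.
\end{definition}

Scales are known to the algorithm, and can be increased by adding noise. Inputs of any length are handled by rescaling. Oracles for two tensors give an oracle for their sum, and the scales and costs add.

\begin{lemma}[Contraction]\label{lem:contract}
Suppose that a tensor $T$ of order at least $2$ has an oracle with scale $a$ and cost $Q$, and that a vector $\theta$ has an oracle with scale $a'$ and cost $Q'$. Then the tensor obtained by placing $\theta$ in one slot of $T$ has an oracle with scale $9L^2aa'$ and cost $Q'+3LQ$. It calls the oracle for $\theta$ only once.
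\end{lemma}
\begin{proof}
See Appendix~\ref{app:contract}.
\end{proof}

Let $\epsilon_0=\epsilon/50$. Each small part of the data has $n_0=\lfloor\epsilon_0n\rfloor$ points.

\paragraph{Step 1: the pilot.}
Fix $w\in\W$ and $N\ge\bar d$. By Assumption~\ref{asm:smooth}, Bernstein's inequality and a net of the sphere, the empirical gradient at $w$ from $N$ fresh points has error at most $C\sqrt{\bar d/N}$ with probability at least $1-e^{-L}$. The same holds for the empirical Hessian in operator norm.

Run $\lceil M^2\log(Mn)\rceil$ steps of projected gradient descent with step size $1/M$. The $j$-th step from the end uses $\lfloor n_0/(2j^2)\rfloor\ge\bar d$ fresh points of the first part, so its gradient error is at most $Cj\eta$. Since $I/M\preceq\nabla^2F\preceq MI$ on $\W$, an exact step contracts the distance to $w^*$ by a factor $1-M^{-2}$. The last iterate $w_0$ therefore satisfies
\[
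\|w_0-w^*\|\le\frac1n+C\eta\sum_{j\ge1}j(1-M^{-2})^{j-1}\le C\eta .
\]
Let $P$ be the inverse of the empirical Hessian at $w_0$ on the second part. We have $\|\nabla^3F\|\le M$ on $\W$. Hence, with probability at least $1-CLe^{-L}$,
\begin{equation}\label{eq:pilot}
\|P\|\le2M,\qquad \max\{\|w_0-w^*\|,\ \|P-H^{-1}\|,\ \|b\|,\ \|E\|\}\le C\eta .
\end{equation}
From now on we condition on a pilot $(w_0,P)$ that satisfies \eqref{eq:pilot}. The quantities in \eqref{eq:tensors} and the iterates $h_j$ are then deterministic.

\paragraph{Step 2: approximating the minimizer.}
Let $h^*=w^*-w_0$. Expanding $\nabla F(w^*)=0$ around $w_0$ to order $t=p-1$ gives $\|\Psi(h^*)-h^*\|\le C\eta^p$. Also $\|S_k\|\le C$ for $2\le k\le t$. Consider the ball with center $h^*$ and radius $\|h^*\|+\eta$. On this ball $\Psi$ is $C\eta$-Lipschitz, so it maps the ball into itself. The ball contains $h_0=0$. Therefore $\|h_{j+1}-h^*\|\le C\eta\|h_j-h^*\|+C\eta^p$ for all $j$, and
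\begin{equation}\label{eq:approx}
\|w_0+h_t-w^*\|\le C\eta^p .
\end{equation}

\paragraph{Step 3: the nonlinear correction.}
Divide the third part into $Q_*=CL^C$ blocks of size $N=\lfloor n_0/Q_*\rfloor$. Here $Q_*$ is chosen to bound the costs below, which depend only on $p$ and $L$.

Consider a query to $b$, $E$ or $S_k$, with any free slot. Its value is a known vector plus the mean of a vector computed from one data point. In every direction, the latter vector has $L^2$ norm at most $C$ and $L^{4L}$ norm at most $CL^{p}$. By \eqref{eq:n} and Lemma~\ref{lem:mean}, one block answers the query with spherical Gaussian noise of known variance $C/N$. In view of \eqref{eq:pilot}, $b$ and $E$ thus have oracles with cost $1$ and scale
\[
a_0=C\sqrt{\bar d/N}\le CL^C\eta\le1,
\]
and each $S_k$ has an oracle with cost $1$ and scale $C$.

Suppose that $h_j$ has an oracle with scale $CL^Ca_0$ and cost $CL^C$, as $h_0=0$ does. Apply Lemma~\ref{lem:contract} once to obtain $Eh_j$, and $k$ times in succession to obtain $S_k[\,\cdot\,,h_j,\dots,h_j]$. Each of these terms contains at least two factors of scale at most $CL^Ca_0$. Their sum $h_{j+1}-b$ therefore has an oracle with scale $CL^Ca_0^2$ and cost $CL^C$. Adding $b$ restores the induction hypothesis with larger constants. There are only $p-1$ induction steps.

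One call to the oracle for $h_t-b$ now gives a vector $y_1$ that is $CL^Ce^{-L}$-close to $\N(h_t-b,\kappa_1I)$, where $\kappa_1$ is known and
\begin{equation}\label{eq:small}
\kappa_1\le\frac{CL^Ca_0^4}{\bar d}\le\frac{CL^C\eta^2}{n}\le\frac{\epsilon}{2Mn}.
\end{equation}
In particular, $\kappa_1I\preceq\frac{\epsilon}{2n}\Gamma$.

\paragraph{Step 4: the leading term.}
Integrating the Hessian along the segment from $w^*$ to $w_0$ shows that $\|\ip v{\nabla f(w_0;z)-\nabla f(w^*;z)}\|_{L^2}\le C\eta\|v\|$ for all $v$. By \eqref{eq:pilot} and Assumption~\ref{asm:cov}, every unit vector $u$ satisfies
\[
\|\ip u{\Gamma^{-1/2}P\nabla f(w_0;z)}\|_{L^2}\le\|\ip u{\Gamma^{-1/2}H^{-1}\nabla f(w^*;z)}\|_{L^2}+C\eta\le1+\epsilon_0 .
\]
The corresponding $L^{4L}$ norm is at most $CL$. On the large part, apply Lemma~\ref{lem:mean} with parameter $\epsilon_0$ to $x=-\Gamma^{-1/2}P\nabla f(w_0;z)/(1+\epsilon_0)$, and undo the scaling. The result $y_2$ is $e^{-L}$-close to $\N(b,\kappa_2\Gamma/n)$, where $\kappa_2$ is known and
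\[
\kappa_2\le\frac{(1+\epsilon_0)^2(1+9\epsilon_0)}{1-3\epsilon_0}\le1+\frac\epsilon2 .
\]

Given the pilot, $y_1$ and $y_2$ are independent. Their target covariances sum to at most $(1+\epsilon)\Gamma/n$, so $y_3$ is well defined. Hence $Y$ is conditionally $CL^Ce^{-L}$-close to $\N(w_0+h_t,(1+\epsilon)\Gamma/n)$.

Put $\xi=w_0+h_t-w^*$ when \eqref{eq:pilot} holds, and $\xi=0$ otherwise. The bound on $\xi$ is \eqref{eq:approx}. The total error is at most $CL^Ce^{-L}\le CL^C\delta/n\le\delta$. Finally, a shift by $\xi$ moves the Gaussian law by at most $\sqrt{Mn}\,\|\xi\|$ in total variation, which gives \eqref{eq:tv}. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

Fix a query and fill its unit vectors into $T$. Two slots remain, the free slot and the slot for $\theta$. They define a matrix $A$, and the value to be returned is $A\theta$. Since any slot may be left free, the oracle for $T$ gives noisy multiplication by both $A$ and $A^\top$.

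By rescaling $T$ and $\theta$, we may assume that $a=1/(9L)$ and $a'=\sqrt{\bar d/2}$. The oracle for $\theta$ then has noise variance $\frac12$. Multiplying a vector of length at most $6L\sqrt{\bar d}$ incurs a known noise variance of at most $\frac49$. By adding noise, we can raise it to exactly $\frac12$ or exactly $1$.

Let $v_k=(k+1)(L-1-k)/2$ for $0\le k\le L-2$, and $v_k=0$ for other $k$. The second difference $v_k-2v_{k-1}+v_{k-2}$ equals $-1$ for $1\le k\le L-1$, and equals $(L-1)/2$ for $k=0$ and $k=L$. Therefore
\begin{equation}\label{eq:telescope}
\sum_{k=0}^{L-1}x^k+(1-x)^2\sum_{k=0}^{L-2}v_kx^k=\frac{L+1}2+\frac{L-1}2\,x^L .
\end{equation}

Draw independent standard Gaussian vectors $g'_0,\dots,g'_{L-2}$, and put $U_k=\sqrt{v_k}\,g'_k-\sqrt{v_{k-2}}\,g'_{k-2}$ for $0\le k\le L$. Let $A_k=A$ for even $k$ and $A_k=A^\top$ for odd $k$. Set $V_L=U_L$, and for $k=L-1,\dots,0$ compute
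\begin{equation}\label{eq:recursion}
V_k=A_kV_{k+1}+\mathbf 1\{k=1\}\,\theta+g_k+U_k .
\end{equation}
Here $g_k$ is the oracle noise, raised to variance $1$. At $k=1$, half of this variance comes from the multiplication and half from the single call for $\theta$. The procedure returns $V_0$. It aborts if some $\|V_k\|$ exceeds $6L\sqrt{\bar d}$.

Consider the ideal version of \eqref{eq:recursion}, which never aborts and in which the $g_k$ are independent standard Gaussian vectors, independent of the $g'_k$. With probability at least $1-(2L-1)e^{-L}$, all the $g_k$ and $g'_k$ have length at most $2\sqrt{\bar d}$. Since $v_k\le L^2/8$, on this event
\[
\|V_k\|\le\tfrac1{18}\|V_{k+1}\|+(3+\sqrt2L)\sqrt{\bar d},
\]
and by induction $\|V_k\|\le6L\sqrt{\bar d}$ for all $k$. Coupling the calls one at a time, we find that the real and ideal outputs are $(Q'+LQ+2L-1)e^{-L}$-close.

It remains to identify the ideal law. Let $K=AA^\top$, $B_0=I$ and $B_k=A_0\cdots A_{k-1}$. Then $B_{k+2}=KB_k$ and $B_kB_k^\top=K^k$. Unrolling \eqref{eq:recursion} gives
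\[
V_0=A\theta+\sum_{k=0}^{L-1}B_kg_k+\sum_{k=0}^{L-2}\sqrt{v_k}\,(I-K)B_kg'_k .
\]
By \eqref{eq:telescope}, this vector is Gaussian with mean $A\theta$ and covariance $\frac{L+1}2I+\frac{L-1}2K^L$. By Pinsker's inequality, its distance from $\N(A\theta,\frac{L+1}2I)$ is at most the Frobenius norm of $K^L$, which is at most $\sqrt d\,18^{-2L}\le e^{-L}$.

The cost is thus at most $Q'+LQ+2L\le Q'+3LQ$. The scale is $\sqrt{\bar d(L+1)/2}=9L\sqrt{L+1}\,aa'\le9L^2aa'$. The contracted tensor has norm at most $aa'$, which is below this scale. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

Let $\beta=1+\epsilon$ and $\gamma=1-1/\beta$, and define
\[
\pi(s)=\frac{\beta^2}{\sqrt{2\pi}}\,s^{-5/2}\exp\Big(-\frac{(\beta-\gamma s)^2}{2s}\Big),\qquad s>0 .
\]
This is $\beta/s$ times the inverse Gaussian density with mean $\beta/\gamma$ and shape $\beta^2$. The mean reciprocal of that law is $\gamma/\beta+1/\beta^2=1/\beta$, so $\pi(\cdot)$ is a probability density. Let $\tau$ have this density. It can be sampled by drawing $s=\beta^2/\chi^2_3$ and accepting with probability $e^{-\gamma^2s/2}$. A gamma integral gives
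\begin{equation}\label{eq:mgf}
\EE e^{\gamma^2\tau/2}=e^{\epsilon}/(1+\epsilon).
\end{equation}

\begin{lemma}\label{lem:clock}
Let $\psi:\R\to[0,1]$ be measurable, and let $u(r,s)=\EE\psi(r+\sqrt s\,G)$ with $G\sim\N(0,1)$. For every $T\ge1$,
\[
\big|\EE[u(\beta-\gamma\tau,T-\tau)\mathbf 1\{\tau\le T\}]-u(0,T)-\partial_ru(0,T)\big|\le23\,\PP(\tau>T).
\]
\end{lemma}

\begin{proof}
Start a Brownian motion at $r<\beta$, and stop it on the line $s\mapsto\beta-\gamma s$. Let $\varphi_T$ be the $\N(0,T)$ density. The density of the stopping time, and the density at time $T$ of the paths not yet stopped, are (Borodin and Salminen, 2002)
\[
\pi_r(s)=\frac{\beta-r}{\sqrt{2\pi s^3}}\,e^{-(\beta-r-\gamma s)^2/(2s)},\qquad
q_r(y)=\varphi_T(y-r)\big(1-e^{-2(\beta-r)(\beta-\gamma T-y)/T}\big),
\]
the latter for $y<\beta-\gamma T$. By the strong Markov property,
\[
u(r,T)=\int_0^T\pi_r(s)\,u(\beta-\gamma s,T-s)\,ds+\int q_r\psi .
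\]
Apply $1+\partial_r$ at $r=0$. The derivatives of both integrands are dominated for $r$ near $0$. We have
\[
(1+\partial_r)\pi_r(s)\big|_{r=0}=\Big(1-\frac1\beta-\gamma+\frac\beta s\Big)\pi_0(s)=\frac\beta s\,\pi_0(s)=\pi(s).
\]
The quantity to be bounded is therefore $|\int q\psi|$, where $q=(1+\partial_r)q_r|_{r=0}$. Taking $\psi=1$ shows that $\int q=\PP(\tau>T)\ge0$, and hence $|\int q\psi|\le\int\max\{q,0\}$.

With $\lambda=2\beta(\beta-\gamma T-y)/T\ge0$, direct differentiation gives
\[
q(y)=\frac\beta T\,q_0(y)+\frac{\varphi_T(y)}{\beta}\Big[(1-e^{-\lambda})-\frac\lambda2(1+e^{-\lambda})\Big].
\]
The bracket is nonpositive because $\tanh(\lambda/2)\le\lambda/2$. Thus
\[
\int\max\{q,0\}\le\frac\beta T\int q_0=\frac\beta T\int_T^\infty\pi_0(s)\,ds=\frac1T\,\EE[\tau\mathbf 1\{\tau>T\}].
\]
On $[T,\infty)$, $\pi(s)$ is proportional to $s^{-5/2}\cdot e^{-\gamma^2s/2}\cdot e^{-\beta^2/(2s)}$. The first factor alone gives mean $3T$. The second is decreasing, so it can only lower the mean. The third lies in $[e^{-2},1]$. Hence $\EE[\tau\mid\tau>T]\le3e^2T\le23T$.
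\end{proof}

\paragraph{Truncation.}
Let $\rho=eR\sqrt d$. By Minkowski's inequality, the $L^{4L}$ norm of $\|x\|$ is at most $R\sqrt d$, so $\PP(\|x\|>\rho)\le e^{-4L}$. Replace $x$ by $x\mathbf 1\{\|x\|\le\rho\}$. By the Cauchy--Schwarz inequality, this moves the mean by at most $e^{-2L}$. It therefore moves the target law by at most $\frac12\sqrt Ne^{-2L}\le\frac12e^{-L}$. We may now assume that $\|x\|\le\rho$ and $\EE xx^\top\preceq I$. Let $\mu=\EE x$ and $\nu=N/(1+\epsilon)$. For large $C_\epsilon$ we have $\epsilon\nu\ge\rho^2$.

\paragraph{The procedure.}
Run a Poisson process of rate $1$ on $[0,\nu]$. Give its $j$-th point a sample $x_j$ and an independent copy $\tau_j$ of $\tau$. Summing over the points up to time $s$, define
\[
Z_s=\sum_j(\beta-\gamma\tau_j)x_j,\qquad \Lambda_s=(1+4\epsilon)\nu I-\sum_j\tau_jx_jx_j^\top .
\]
The process is \emph{alive} while $\Lambda_s\succeq\epsilon\nu I$. If it is alive at time $\nu$, draw $Z\sim\N(Z_\nu,\Lambda_\nu)$. Otherwise set $Z=0$. Return $Z/\nu$ plus centered Gaussian noise of variance $(1+9\epsilon)/N-(1+4\epsilon)/\nu\ge0$ in each coordinate.

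More than $N$ samples are needed with probability at most $e^{-\epsilon^2\nu/3}$. We add this to the error and analyze the procedure with an unlimited supply. Let $p_*$ be the probability that the process is dead at time $\nu$.

\paragraph{Comparison with the Gaussian.}
We claim that $Z$ is $24p_*$-close to $\N(\nu\mu,(1+4\epsilon)\nu I)$. Fix a Borel set, and let $J(y,\Lambda)$ be its probability under $\N(y,\Lambda)$. Define
\[
X_s=J\big(Z_s+(\nu-s)\mu,\ \Lambda_s\big)\,\mathbf 1\{\text{alive at time }s\}.
\]
Then $X_0$ is the target probability of the set, and $\EE X_\nu$ is within $p_*$ of its probability under the law of $Z$. At a live state $(y,\Lambda)$, the drift of $X_s$ is the expectation over $x$ of
\begin{equation}\label{eq:drift}
\EE_\tau\big[J\big(y+(\beta-\gamma\tau)x,\Lambda-\tau xx^\top\big)\mathbf 1\{\text{alive after the jump}\}\big]-J(y,\Lambda)-\ip x{\nabla_yJ(y,\Lambda)} .
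\end{equation}
This vanishes for $x=0$. For $x\ne0$, put $T=1/(x^\top\Lambda^{-1}x)\ge\epsilon\nu/\rho^2\ge1$. The matrix $\Lambda-Txx^\top$ is positive semidefinite and singular, so every jump with $\tau>T$ kills the process.

Apply Lemma~\ref{lem:clock} to $\psi(r)=J(y+rx,\Lambda-Txx^\top)$, for which $u(r,s)=J(y+rx,\Lambda-(T-s)xx^\top)$. It bounds the absolute value of \eqref{eq:drift} by
\[
23\,\PP(\tau>T)+\PP(\tau\le T\text{ and the jump kills the process})\le23\,\PP(\text{the jump kills the process}).
\]
So the absolute drift is at most $23$ times the killing rate. Dynkin's formula gives $|\EE X_\nu-X_0|\le23p_*$, and the claim follows.

\paragraph{The killing probability.}
Let $\vartheta=\gamma^2/(2\rho^2)\ge\epsilon^2/(8\rho^2)$. By convexity, $e^{\vartheta\tau xx^\top}\preceq I+(e^{\gamma^2\tau/2}-1)xx^\top/\rho^2$. We also have $e^\epsilon-1-\epsilon\le\frac{\epsilon^2}2(1+\frac\epsilon2)$. Together with \eqref{eq:mgf}, these give
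\[
\EE e^{\vartheta\tau xx^\top}\preceq\big(1+(1+2\epsilon)\vartheta\big)I .
\]
Apply the Golden--Thompson inequality once for each point, and then average over the Poisson number of points. This yields $\EE\operatorname{tr}\exp(\vartheta\sum_j\tau_jx_jx_j^\top)\le d\,e^{(1+2\epsilon)\vartheta\nu}$. The process dies only if $\|\sum_j\tau_jx_jx_j^\top\|>(1+3\epsilon)\nu$, so
\[
p_*\le d\,e^{-\epsilon\vartheta\nu}\le d\exp\big(-\epsilon^3\nu/(8\rho^2)\big).
\]
For large $C_\epsilon$, we get $24p_*+e^{-\epsilon^2\nu/3}\le\frac12e^{-L}$. Adding the truncation error completes the proof. \qed

\section{Proof of Theorem~\ref{thm:glm}}\label{app:glm}

We keep the notation and Steps 1 and 4 of Appendix~\ref{app:smooth}, with $p=2$. Now $t=L$, so the oracle costs may no longer multiply at each iteration. Write $S(h)=\sum_{k=2}^LS_k[\,\cdot\,,h,\dots,h]$. For quadratic losses, $S=0$. For generalized linear losses we use the following lemma.

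\begin{lemma}\label{lem:glm}
Suppose that Assumption~\ref{asm:glm}(b) holds and that each block has at least $C\bar dL$ points. Let $h$ have an oracle with cost $Q$ and scale $a\le1/(CL^2)$. Then $S(h)$ has an oracle with cost $Q+2$ and scale $CL^4a^2$. It calls the oracle for $h$ only once.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:glmlemma}.
\end{proof}

\paragraph{Approximating the minimizer.}
Under Assumption~\ref{asm:glm}(b), H\"older's inequality gives, for $k\ge2$ and all $w$,
\[
\frac1{k!}\|\nabla^{k+1}F(w)\|\le M^k\big(M\sqrt{k+1}\big)^{k+1}\le(C\sqrt k)^k .
\]
The same bound is trivial for quadratic losses. Hence $\|\Psi(h^*)-h^*\|\le(C\sqrt L\eta)^{L+1}\le e^{-2L}$. On the ball used in Step 2, the Lipschitz constant of $\Psi$ is at most
\[
C\eta+\sum_{k=2}^Lk(C\sqrt L)^k(C\eta)^{k-1}\le CL\eta\le e^{-2}.
\]
The iterates therefore stay in that ball, and $\|h_L-h^*\|\le3e^{-2L}$.

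\paragraph{The nonlinear correction.}
Divide the third part into $CL^2$ blocks, and define $a_0$ as in Step 3. Then $b$ and $E$ have oracles with scale $a_0$ and cost $1$. We show by induction that $h_j$ has an oracle with scale $2a_0$ and cost $O((j+1)L)$. This is clear for $h_0=0$.

Call the oracle for $h_j$ once, and couple its answer with $y\sim\N(h_j,4a_0^2I/\bar d)$. Draw an independent $g\sim\N(0,4a_0^2I/\bar d)$. The vectors $y+g$ and $y-g$ are independent, and each is an exact oracle answer for $h_j$ at scale $\sqrt8\,a_0$. Use the first in Lemma~\ref{lem:contract} to observe $Eh_j$. Unless $S=0$, use the second in Lemma~\ref{lem:glm} to observe $S(h_j)$.

The sum is an oracle for $h_{j+1}-b$ with scale $CL^4a_0^2\le a_0$. Adding $b$ gives an oracle for $h_{j+1}$ with scale $2a_0$. The cost has increased by $O(L)$, which completes the induction.

In particular, $h_L-b$ has an oracle with scale $CL^4a_0^2$ and cost $O(L^2)$, so \eqref{eq:small} holds. By Step 4, $Y$ is conditionally $CL^2e^{-L}$-close to $\N(w_0+h_L,(1+\epsilon)\Gamma/n)$. Moving the center to $w^*$ costs at most $3\sqrt{Mn}\,e^{-2L}\le Ce^{-L}$. Including the failure of the pilot, the total error is at most $CL^2e^{-L}\le\delta$. \qed

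\subsection{Proof of Lemma~\ref{lem:glm}}\label{app:glmlemma}

Call the oracle for $h$. At an error of $Qe^{-L}$, we may assume that its answer is $\widetilde h\sim\N(h,a^2I/\bar d)$. Take $N_1=\lceil C\bar dL\rceil$ points $(x_j,y_j)$ from a fresh block, and let $X$ be the matrix with rows $x_j^\top$. Bernstein's inequality and a net give $\|X\|^2\le C_1N_1$ with probability at least $1-e^{-L}$, for a known constant $C_1\ge1$.

Put $v^2=C_1N_1a^2/\bar d$, so that $a\le v\le Ca\sqrt L$. On the above event, draw
\[
\widetilde s=X\widetilde h+g,\qquad g\sim\N\big(0,\ v^2I-a^2XX^\top/\bar d\big).
\]
Given the data, $\widetilde s\sim\N(Xh,v^2I)$. Up to an error of $e^{-L}$, the triples $(x_j,y_j,\widetilde s_j)$ are therefore \emph{independent} copies of $(x,y,\ip xh+vG)$, where $G\sim\N(0,1)$ is independent of $(x,y)$.

Let $G'$ be another standard Gaussian variable, and let $\mathrm{He}_k(s)=\EE(s+\mathrm{i}vG')^k$ be the scaled Hermite polynomial. It satisfies $\EE\,\mathrm{He}_k(s+vG)=s^k$. From each triple compute
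\[
\omega_j=-Px_j\sum_{k=2}^L\frac{\ell^{(k+1)}(\ip{x_j}{w_0};y_j)}{k!}\,\mathrm{He}_k(\widetilde s_j).
\]
These vectors are independent and identically distributed, with mean $S(h)$.

Since $\|h\|\le a\le v$, for $k\le L$ we have
\[
\|\mathrm{He}_k(\widetilde s_j)\|_{L^{8L}}\le\big\||\ip xh|+v|G|+v|G'|\big\|_{L^{8Lk}}^k\le(CvL)^k .
\]
The assumption on $a$ makes $CvL\le\frac12$. By the Cauchy--Schwarz inequality, every unit vector $u$ satisfies
\[
\|\ip u{\omega_j}\|_{L^{4L}}\le C\sqrt L\sum_{k=2}^L(CvL)^k\le CL^4a^2 .
\]
This also bounds $\|S(h)\|$. Divide the $\omega_j$ by this bound, apply Lemma~\ref{lem:mean} with $R=\epsilon=1$, and undo the scaling. The noise has standard deviation at most $CL^4a^2/\sqrt{N_1}\le CL^4a^2/\sqrt{\bar d}$, and the total error is at most $(Q+2)e^{-L}$. \qed

\section{Proofs of Theorem~\ref{thm:oneround} and Corollary~\ref{cor:transfer}}\label{app:oneround}

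\paragraph{Theorem~\ref{thm:oneround}.}
The normal workers act independently. By Theorem~\ref{thm:smooth} or~\ref{thm:glm}, we can couple their messages so that, with probability at least $1-\delta/2$, all of them satisfy $Y_i=w^*+\xi_i+sg_i$. Here $\|\xi_i\|\le\Delta$, $s^2=(1+\epsilon)\sigma^2/n$, and the $g_i$ are independent standard Gaussian vectors.

Define $x_0\ge0$ by $\Phi(x_0)=\frac1{2(1-\alpha)}$. Then $\Phi(x_0)\le1-\epsilon$ and $\Phi(x_0)-\frac12\le\alpha$, so $x_0\le C_\epsilon\alpha$. Let $\mathrm{kl}(x)$ be the Kullback--Leibler divergence of the Bernoulli law with mean $\Phi(x_0)$ from the one with mean $\Phi(x)$. It vanishes at $x_0$, as does its derivative. The function $-\log\Phi$ is convex, and $-\log(1-\Phi)$ has second derivative at least $2/\pi$ on $[0,\infty)$. Hence $\mathrm{kl}(x)\ge\epsilon(x-x_0)^2/\pi$ for $x\ge x_0$.

There are $m'\ge(1-\alpha)m$ normal workers, and $m/2\le m'\Phi(x_0)$. For a unit vector $u$, Chernoff's bound gives
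\[
\PP\Big(\#\{i\text{ normal}:\ip u{g_i}\le x\}\le\frac m2\Big)\le\exp\Big(-\frac{\epsilon m(x-x_0)^2}{2\pi}\Big).
\]
Choose $x=x_0+\sqrt{2\pi\log(4|\U|/\delta)/(\epsilon m)}$, and take a union bound over $u$ and $-u$ for $u\in\U$. If more than half of $m$ numbers lie below a threshold, so does their median. Thus, with probability at least $1-\delta$ and whatever the Byzantine messages are,
\[
\max_{u\in\U}\big|\med\{\ip u{Y_i}:i\le m\}-\ip u{w^*}\big|\le sx+\Delta .
\]
This is the claim for Option I. For Option II, the definition of $\widehat w$ and the net property give $\|\widehat w-w^*\|\le2\max_{u\in\U}|\ip u{\widehat w-w^*}|\le4(sx+\Delta)$.

The argument uses only the size of the $\xi_i$, so rounding errors can be absorbed into them. \qed

\paragraph{Corollary~\ref{cor:transfer}.}
Couple each normal message with its own $\N(w^*,s^2I)$ vector, independently across workers. All the pairs agree except with probability $m\delta_0$. An adversary in the Gaussian model can draw the data and the workers' random choices from their conditional law given the Gaussian vectors, and then run the Byzantine strategy. When the pairs agree, the master receives the same input in both models. \qed

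\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The loss.}
Let $\W$ be the unit ball and $r=\frac1{10}\sqrt{d/n}$. By a volume argument, the hyperplane $\{w_1=0\}$ contains $K=2^{d-1}$ points $\theta_1,\dots,\theta_K$ of norm at most $r$, at mutual distances at least $r/2$.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,\frac1{64}]$ and $0$ on $[\frac1{25},\infty)$, and let $\phi(u)=\kappa u_1\chi(\|u\|^2)$. Choose $\kappa=\kappa(p)\in(0,\frac18]$ so that $\|\nabla^j\phi\|\le\frac18$ for $1\le j\le p+1$. By the chain rule, this choice does not depend on $d$. For $z=(x,\zeta)\in\R^d\times\{\pm1\}^K$, define
\[
f(w;z)=\frac12\|w-x\|^2-r^p\sum_{k=1}^K\zeta_k\,\phi\Big(\frac{w-\theta_k}r\Big).
\]
The bumps have disjoint supports, so the derivatives of orders $1,\dots,p$ of the second term are bounded by $\frac18$.

\paragraph{The distributions.}
In all our distributions, $x$ and the coordinates of $\zeta$ are independent.
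\begin{itemize}
\item Under $\D_\theta$, for $\theta\in\W$, we have $x\sim\N(\theta,I)$ and $\zeta$ uniform. Here $w^*=\theta$.
\item Under $\D_{k,\pm}$, we have $x\sim\N(\theta_k,I)$, $\EE\zeta_k=\pm r$, and the other signs uniform.
\end{itemize}
In the second case, up to an additive constant,
\[
F(w)=\frac12\|w-\theta_k\|^2\mp r^{p+1}\phi\Big(\frac{w-\theta_k}r\Big),\qquad\text{so}\qquad w^*=\theta_k\pm\kappa r^pe_1 .
\]
In both cases $\nabla^2F\succeq\frac78I$, $\|\nabla^{p+1}F\|\le\frac18$, $H=I$ and $\Sigma\preceq2I$. Also $\|\ip u{w-x}\|_{L^q}\le2+\sqrt q$ for unit $u$ and $w\in\W$. Hence Assumptions~\ref{asm:convex}--\ref{asm:cov} hold with $M=4$ and $\Gamma=2I$.

\paragraph{One message.}
Let a worker with data $Z=(z_1,\dots,z_n)$ send the $B$-bit string $y$ with probability $q(y\mid Z)$. Let $Q_{k,\pm}$ be the law of this message under $\D_{k,\pm}$. We claim that
\begin{equation}\label{eq:message}
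\frac1K\sum_{k=1}^K\TV(Q_{k,+},Q_{k,-})\le2\sqrt B\,e^{-d/3}.
\end{equation}
Write $\EE_0$ for expectation under $\D_0^n$. The signed measure $\D_{k,+}^n-\D_{k,-}^n$ has the following density with respect to $\D_0^n$:
\[
W_k=\prod_{j=1}^ne^{\ip{\theta_k}{x_j}-\|\theta_k\|^2/2}\cdot\Big(\prod_{j=1}^n(1+r\zeta_{j,k})-\prod_{j=1}^n(1-r\zeta_{j,k})\Big).
\]
We have $\EE_0W_k^2\le e^{nr^2}\cdot2(1+r^2)^n\le2e^{d/50}$. Let $s_k(y)\in\{\pm1\}$ be the sign of $Q_{k,+}(y)-Q_{k,-}(y)$. Then
\[
2\sum_k\TV(Q_{k,+},Q_{k,-})=\EE_0\sum_yq(y\mid Z)\sum_ks_k(y)W_k\le\EE_0\max_y\sum_ks_k(y)W_k .
\]
Negating $(\zeta_{1,k},\dots,\zeta_{n,k})$ preserves $\D_0^n$, negates $W_k$, and leaves the other $W_{k'}$ unchanged. Given their absolute values, the $W_k$ therefore have independent uniform signs. The maximal inequality for $2^B$ sub-Gaussian variables bounds the last expectation by
\[
\sqrt{2B\log2}\;\EE_0\Big(\sum_kW_k^2\Big)^{1/2}\le2\sqrt{BK}\,e^{d/100}.
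\]
Since $K=2^{d-1}$ and $\frac12\log2-\frac1{100}>\frac13$, this proves \eqref{eq:message}.

\paragraph{Part (a).}
Apply \eqref{eq:message} to the one-bit message $\mathbf 1\{\ip Y{e_1}>0\}$. For some $k$, the probabilities of this event under $\D_{k,+}$ and $\D_{k,-}$ differ by at most $2e^{-d/3}$. Under the two Gaussian targets, they differ by $2\Phi(\kappa r^p\sqrt n/\sigma)-1$. One of the two total variation errors is thus at least $\Phi(\kappa r^p\sqrt n/\sigma)-\frac12-e^{-d/3}$, which proves (a).

\paragraph{Part (b).}
It suffices to obtain each of the three terms separately.

For the third term, let all workers be normal. Given the shared randomness, their messages are independent and each satisfies \eqref{eq:message}. Sum over the workers and average over the shared randomness. For some $k$, the laws of the master's view under $\D_{k,+}$ and $\D_{k,-}$ are then at distance at most $2m\sqrt Be^{-d/3}\le\frac12$. The two minimizers are $2\kappa r^p$ apart. Under one of the two distributions, the error is therefore at least $\kappa r^p$ with probability at least $\frac14$.

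For the other two terms, note that the family $\{\D_\theta\}$ is Gaussian mean estimation on the unit ball. Since $d\le nm$, the standard minimax bound gives error $c\sqrt{d/(nm)}$ with probability at least $\frac14$.

Finally, suppose that each worker is Byzantine independently with probability $\alpha/4$. Yin et al.\ (2018, proof of Observation~1) construct two means at distance at least $\alpha/(2\sqrt n)$, and Byzantine data for each, under which the workers' data have the same joint law. These means can be taken in $\W$. Under one of them, the error is at least $\alpha/(4\sqrt n)$ with probability at least $\frac12$. By Markov's inequality, more than $\alpha m$ workers are Byzantine with probability at most $\frac14$. Hence some fixed Byzantine set of size at most $\alpha m$ forces this error with probability at least $\frac14$. \qed

\end{document}
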